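# Data Selection Without Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke, Moran, Shlimovich and Yehudayoff showed that the max-margin algorithm fits every separable dataset in $\mathbb R^d$ from $d+1$ selected examples, while no continuous ERM beats error $1/2$ from fewer. They asked what discontinuous ERMs can do. We answer this question. With fewer than $d$ examples, no learning rule beats error $1/2$, even if it is improper, non-measurable and given finite advice. With exactly $d\ge3$ examples, an explicit ERM beats $1/2$, but the optimal error is independent of the ZFC axioms. In $\mathbb R^3$ it is $0$ under the Continuum Hypothesis and exactly $1/4$ in a Cohen extension. The first lower bound extends to differentiable parametric models, with the dimension replaced by the rank of the parameter gradients along a decision boundary.

**Keywords:** Data Selection, Empirical Risk Minimizers, Compression Schemes, Halfspaces, Independence.

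## 1 Introduction

A learner that is handed well-chosen examples can do far better than one that is handed random examples. Hanneke, Moran, Shlimovich and Yehudayoff (2025), henceforth HMSY, measure this effect as follows. A dataset $D$ is a finite multiset of labeled examples, and $L_D(h)$ is the fraction of $D$ that a classifier $h$ gets wrong. A learning rule $A$ maps sequences of examples to classifiers. Its performance with selection budget $n$ is
$$L^\star_D(n;A)=\min_{e_1,\dots,e_n\in D}L_D\bigl(A(e_1,\dots,e_n)\bigr).$$

For linear classification, the lower bound of HMSY requires $A$ to output a halfspace that depends continuously on the input. This is a real restriction. A discontinuous rule can read messages from the order of the examples or from their digits, and an improper rule can output a classifier of any shape. A lower bound for continuous rules therefore leaves open whether the limitation comes from the data or from the algorithm.

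> **Overarching Question**
>
> What is the smallest error that *any* learning rule, or any ERM, can guarantee from $n$ selected examples?

For halfspaces we answer this question exactly at every budget $n\neq d$. At $n=d\ge 3$ we show that, for ERMs, the usual axioms of mathematics do not determine the answer.

Our lower bounds allow *advice*. A rule with $B$ advice values is a family $A=(A_1,\dots,A_B)$ of rules, and $L_D^\star(n;A)=\min_b L_D^\star(n;A_b)$. The number $B$ is finite but arbitrary. The ERMs we construct use no advice.

### 1.1 Warmup: Thresholds and Periodic Classifiers

It is tempting to argue that a rule which cannot locate the decision boundary must err. For improper rules this is false. On the line, consider the datasets
$$\bigl\{(c-\tfrac12,-1),\ (c+\tfrac12,+1)\bigr\},\qquad c\in\mathbb Z.$$
We call such a pair of examples a *bracket*. Each of these datasets is classified perfectly by one of the two periodic classifiers $z\mapsto\pm(-1)^{\lfloor z\rfloor}$. One bit of advice suffices, and the rule never learns $c$.

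The remedy is to nest many brackets at very different scales. Slide a bracket along a long interval, in steps equal to its width. Each upper endpoint becomes the next lower endpoint, so a fixed classifier errs on about half of the endpoints. Now place a much smaller bracket at random inside the first one, and continue. Each scale is a fresh test, so a fixed classifier is exponentially unlikely to do well overall.

The following proposition extends this idea to rules that see examples. Brackets lie on $N$ lines, and each can slide in directions that the selected examples do not detect.

**Proposition 1 (Nested Brackets).** *Let $n\ge0$, $B\ge1$, $\eta>0$ and $N$ satisfy $B(2N)^ne^{-\eta^2N/2}<1$. Let $a_1,\dots,a_N\in\mathbb R^p$, and suppose that the span of any $n$ or fewer of them contains $a_j$ for at most $m$ indices $j$. There is a finite family $\mathcal D$ of datasets over $[N]\times\mathbb R$, each with $2N$ examples, such that:*

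1. *For every $D\in\mathcal D$ there is $\theta\in\mathbb R^p$ with $y\,(z-\langle a_j,\theta\rangle)\ge1$ for all $((j,z),y)\in D$.*
2. *For every rule $A$ with $B$ advice values there is $D\in\mathcal D$ with*
$$L_D^\star(n;A)\ge\frac12\Bigl(1-\frac mN\Bigr)-\eta .$$

*If the $a_j$ are rational, then so are all values $z$ occurring in $\mathcal D$.*

### Organization

Section 2 treats linear classification and Section 3 treats parametric models. Open questions appear in Section 4 and related work in Section 5. Complete proofs are in Section 6.

## 2 Linear Classification

Let $\mathcal H_d$ consist of the open halfspaces, the closed halfspaces and the two constant classifiers on $\mathbb R^d$. Each member is described by an affine function $f$ and a tie label: it predicts $\operatorname{sign}f(x)$ where $f(x)\ne0$, and the tie label where $f(x)=0$.

A rule is *proper* if its outputs lie in $\mathcal H_d$. It is an *ERM* if its output also minimizes the loss on its input. A proper rule is *Borel* if the coefficients of $f$ and the tie label are Borel functions of the input. Write
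$$\operatorname{err}(n;A)=\sup_D L_D^\star(n;A),$$
where $D$ ranges over the datasets realizable by $\mathcal H_d$.

HMSY prove that the max-margin algorithm has $\operatorname{err}(n;A)=0$ for $n>d$, and that every continuous proper rule has $\operatorname{err}(n;A)\ge1/2$ for $n\le d$. They ask whether some ERM has a nontrivial guarantee with $n\le d$.

### 2.1 Below the Dimension

> **Theorem 2 (Fewer than $d$ Examples).** Let $1\le n<d$. Every learning rule $A$, with any finite advice, satisfies
> $$\operatorname{err}(n;A)\ge\tfrac12 .$$
> This holds even if only datasets with rational coordinates are considered.

The bound is exact, since one example with the majority label yields a constant classifier of error at most $1/2$. In the worst case, then, $d-1$ examples are worth no more than one.

**Proof Sketch.** Apply Proposition 1 to $N$ vertical lines in general position. Then $m=n$, which is negligible compared with $N$.

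### 2.2 At the Dimension

HMSY observe that $d$ examples give zero error if the output may be a *generalized* halfspace, whose boundary is itself divided between the two labels. Such classifiers lie outside $\mathcal H_d$. Together with Theorem 2, their observation settles the problem for improper rules. Proper rules behave differently. Put
$$c_3=\tfrac14,\qquad c_d=\tfrac16\quad\text{for }d\ge4.$$

> **Theorem 3 (Exactly $d$ Examples).** Let $d\ge2$.
> 1. For every countable $X\subseteq\mathbb R^d$, some ERM $A$ has $L_D^\star(d;A)=0$ for all realizable $D$ with points in $X$.
> 2. Some Borel ERM $A$ has $\operatorname{err}(d;A)\le\frac12-\frac1{d+1}$. For $d=2$ it has $\operatorname{err}(d;A)=0$.
> 3. If $d\ge3$, every proper Borel rule $A$, with any finite advice, has $\operatorname{err}(d;A)\ge c_d$.

Thus an ERM with a nontrivial guarantee exists exactly when $n\ge d$. Over $\mathbb Q^d$, the optimal error drops from $1/2$ directly to $0$ at $n=d$. Over $\mathbb R^d$, it remains to ask whether an arbitrary ERM can reach zero.

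> **Theorem 4 (Independence).** Let $d\ge3$.
> 1. The Continuum Hypothesis (CH) implies that some ERM $A$ has $\operatorname{err}(d;A)=0$.
> 2. After adding $\aleph_4$ Cohen reals, every proper rule $A$, with any finite advice, has $\operatorname{err}(d;A)\ge c_d$.
>
> Hence, if ZFC is consistent, it neither proves nor refutes that some ERM for $\mathcal H_d$ attains zero error from $d$ selected examples.

For $d=3$ the bounds match. The optimal error of an ERM is as follows.

| ERMs for $\mathcal H_3$ | $n=1,2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| Borel ERMs | $1/2$ | $1/4$ | $0$ |
| All ERMs, in the Cohen extension | $1/2$ | $1/4$ | $0$ |
| All ERMs, under CH | $1/2$ | $0$ | $0$ |

**Proof Sketch.** The parameters consistent with $D$ form a $d$-dimensional polyhedron, and $d$ examples can name one of its vertices. To separate the data, the rule must step from this vertex into the polyhedron, and it does not know how short the step must be.

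Over a countable domain, the selector uses the facet that comes last in a fixed enumeration. Only finitely many polyhedra are then possible, so a safe step exists. Under CH the selector first uses the last facet in a well-order of type $\omega_1$, which leaves a countable problem inside that facet.

For the lower bounds, take a positive segment and a negative segment that almost cross. A halfspace computed from three of the four endpoints can separate the segments only if their gap exceeds some positive amount. Baire category, or forcing, produces a gap below all these amounts. For $d\geq4$ the selector could take all four endpoints, but Proposition 1 then shows that too few examples remain for the other $d-3$ dimensions.

## 3 Parametric Models

Theorem 2 is a local phenomenon. Consider the classifiers $x\mapsto\operatorname{sign}F(w,x)$, where $F:\mathbb R^p\times\mathbb R^d\to\mathbb R$, and define $\operatorname{err}_F(n;A)$ using the datasets that they realize.

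Fix $w_0$. Let $\Gamma$ be a set of points $x$ such that $F(w_0,x)=0$, the function $F$ is differentiable at $(w_0,x)$, and $\nabla_xF(w_0,x)\ne0$. Put
$$r=\dim\operatorname{span}\{\nabla_wF(w_0,x):x\in\Gamma\}.$$

> **Theorem 5 (Parametric Models).** For $1\le n<r$, every learning rule $A$, with any finite advice, satisfies
> $$\operatorname{err}_F(n;A)\ge\frac12\Bigl(1-\frac nr\Bigr).$$
> If $\Gamma$ is a connected real-analytic manifold on which $\nabla_wF(w_0,\cdot)$ is analytic, then $\operatorname{err}_F(n;A)\ge\frac12$.

The first bound applies, for instance, to ReLU networks, and the second to networks with analytic activations.

In the other direction, Johnson and Laskowski (2010) prove that a family definable with $p$ parameters in an o-minimal structure admits zero error from $p$ examples and finite advice. When this result and the second bound both apply with $r=p$, the optimal error with advice jumps from $1/2$ to $0$ at $n=p$. Here are two examples, for $d\ge2$.

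- **Euclidean balls.** The jump is at $d+1$. Take $\Gamma$ to be the unit sphere.
- **Polynomial thresholds of degree at most $k$.** The jump is at $\binom{d+k}{k}-1$. Take $\Gamma=\{x_d=x_1^k\}$, on which only scalar multiples of $x_d-x_1^k$ vanish among these polynomials. For the upper bound, normalize one coefficient to $\pm1$ and name it in the advice.

**Proof Sketch.** The family in Proposition 1 is finite and has a positive margin. A small enough copy of it therefore survives the error of linearizing $F$.

## 4 Future Research

**The Value at the Critical Budget.** For $d\ge4$, we only show that the optimal error of a Borel ERM lies between $\frac16$ and $\frac12-\frac1{d+1}$. Does it tend to $1/2$?

**Boundary Conventions.** Our lower bounds and Theorem 3(1) remain valid if the tie label is fixed in advance. Theorems 3(2) and 4(1) use both tie labels. Does CH give zero error with closed halfspaces alone?

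**General Classes.** Whether $O(d)$ examples and bits give zero error for every class of VC dimension $d$ is the sample compression conjecture. Our results do not settle it.

## 5 Related Work

Zero-error data selection is a form of sample compression (Littlestone and Warmuth, 1986; Floyd and Warmuth, 1995). For VC dimension $d$, Moran and Yehudayoff (2016) gave schemes of size $2^{O(d)}$, and Cai et al. (2026) gave near-quadratic ones. The optimal size of proper schemes is $2^{\Theta(d)}$ (Chernikov, 2026; Hanneke and Shaeiri, 2026). Ben-David and Litman (1998) study compression for halfspaces and other geometric classes. The usual counting lower bounds for such classes exclude exact reconstruction, whereas Theorem 2 excludes any advantage over a constant classifier. Work following HMSY has largely concerned regression (for example, Zhang, 2026; Liu and Wang, 2026).

The nested intervals in the warmup are a randomized form of the standard adversary for online learning of thresholds (Littlestone, 1988).

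Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff (2019) proved that learnability in their "estimating the maximum" model is independent of ZFC, using a class of infinite VC dimension. Hart (2019) showed that the compression functions involved cannot be Borel. Our proof of Theorem 4(1) borrows the device of Ben-David et al. of keeping the last element of a well-order and then the last element of an enumeration. This device, and the free-set argument in Lemma 9, go back to Kuratowski (1951). What is new is that independence arises for halfspaces, and that the two retained elements also serve to locate the classifier.

## 6 Proofs

### 6.1 Nested Brackets: Proof of Proposition 1

**Step 1: The datasets.** For $I\subseteq[N]$ with $|I|\le n$, call $j$ *free for $I$* if $a_j\notin\operatorname{span}\{a_i:i\in I\}$. For each such pair fix a vector $v_{I,j}$ with
$$\langle a_j,v_{I,j}\rangle=1,\qquad\langle a_i,v_{I,j}\rangle=0\quad\text{for all }i\in I.$$
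Choose it rational if the $a_i$ are rational. Let $K=\lceil1/\eta\rceil$, let the $k_{I,j}$ be independent and uniform in $[K]$, and set
$$\xi_j=\sum_{I:\ j\text{ free for }I}k_{I,j}\,v_{I,j}.$$
Let $C\ge1$ be an integer bounding $|\langle a_i,\xi_j\rangle|$ for all $i,j$ and all outcomes, and let $M=4C+1$. Define
$$\theta=\sum_{i=1}^NM^i\xi_i,\qquad z_j=\Bigl\langle a_j,\sum_{i\ge j}M^i\xi_i\Bigr\rangle,\qquad z_j^\pm=z_j\pm\frac{M^j}2 .$$
The random dataset $D$ consists of the $2N$ examples $((j,z_j^\pm),\pm1)$. Let $\mathcal D$ be its finite set of possible values. We have
$$|\langle a_j,\theta\rangle-z_j|\le C\sum_{i<j}M^i\le M^j/4,$$
so both examples on line $j$ have margin at least $M^j/4\ge1$. This proves Item 1.

**Step 2: One selection pattern.** A pattern consists of an advice value and a sequence of $n$ pairs $(j,\pm)$. Fix a pattern, and let $I$ be the set of indices occurring in it. Condition on all $k_{I',j}$ with $I'\ne I$.

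The remaining variables $k_{I,j}$ do not affect $z_i$ for $i\in I$. Hence the selected examples, and the classifier $h$ that $A$ outputs on them, are now fixed. Put
$$X_j=\tfrac12\bigl(h(j,z_j^+)-h(j,z_j^-)\bigr)\in[-1,1].$$
The classifier $h$ makes exactly $1-X_j$ mistakes on line $j$.

Reveal the variables $k_{I,j}$, for $j$ free for $I$, in decreasing order of $j$. Just before $k_{I,j}$ is revealed, we have $z_j=b+M^jk_{I,j}$ with $b$ already determined. The conditional expectation of $X_j$ is therefore the telescoping sum
$$\frac1{2K}\sum_{k=1}^K\Bigl[h\bigl(j,b+M^j(k+\tfrac12)\bigr)-h\bigl(j,b+M^j(k-\tfrac12)\bigr)\Bigr]\le\frac1K\le\eta .$$
Once $k_{I,j}$ is revealed, $X_j$ is determined. By the Azuma–Hoeffding inequality, the sum of $X_j$ over the free indices exceeds $2\eta N$ with probability at most $e^{-\eta^2N/2}$. At most $m$ indices are not free. Outside this event,
$$L_D(h)=\frac{N-\sum_jX_j}{2N}\ge\frac12\Bigl(1-\frac mN\Bigr)-\eta .$$

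**Step 3: All patterns.** There are $B(2N)^n$ patterns. By a union bound, some outcome satisfies the last inequality for all of them. This proves Item 2. ∎

### 6.2 Proofs of Theorems 2 and 5

Any map $\varphi:[N]\times\mathbb R\to\mathbb R^d$ transfers Item 2 of Proposition 1 to the datasets $\varphi(D)$. Indeed, given a rule $A$ on $\mathbb R^d$, let $A'$ apply $\varphi$ to its input, run $A$, and compose the output with $\varphi$. Then $L_D^\star(n;A')=L^\star_{\varphi(D)}(n;A)$. It remains to choose the $a_j$ and $\varphi$ so that every $\varphi(D)$ is realizable, and then to let $N\to\infty$ followed by $\eta\to0$.

**Proof of Theorem 2.** Take $a_j=(1,j,\dots,j^{d-1})$ and $\varphi(j,z)=(j,\dots,j^{d-1},z)$. Any $d$ of the $a_j$ are linearly independent, so we may take $m=n$. The quantity $z-\langle a_j,\theta\rangle$ is an affine function of $\varphi(j,z)$, so Item 1 gives realizability. All coordinates are rational. ∎

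**Proof of Theorem 5.** Given $x_1,\dots,x_N\in\Gamma$, put $a_j=-\nabla_wF(w_0,x_j)$. Choose $u_j$ with $\langle\nabla_xF(w_0,x_j),u_j\rangle=1$, and let $\varphi(j,z)=x_j+\varepsilon zu_j$. As $\varepsilon\to0$,
$$F\bigl(w_0+\varepsilon\theta,\varphi(j,z)\bigr)=\varepsilon\bigl(z-\langle a_j,\theta\rangle\bigr)+o(\varepsilon).$$
Since $\mathcal D$ is finite, Item 1 makes every $\varphi(D)$ realizable for one sufficiently small $\varepsilon>0$.

For the first bound, let $r$ divide $N$. Take $r$ points with linearly independent gradients and repeat each $N/r$ times. Then we may take $m=nN/r$.

For the second bound, let $W$ be the span of all the gradients on $\Gamma$. The points whose gradient lies in a given proper subspace of $W$ belong to the zero set of a nonzero analytic function on $\Gamma$. Since $\Gamma$ is connected, that zero set is closed and nowhere dense. We can therefore choose $x_1,x_2,\dots$ successively so that $a_j$ avoids the span of any $r-1$ or fewer earlier vectors. Any $r$ of the $a_j$ are then independent, and we may take $m=n$. ∎

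### 6.3 Zero Error: Proofs of Theorems 3(1) and 4(1)

Write points as $x=(u,z)\in\mathbb R^{d-1}\times\mathbb R$. For $\sigma\in\{\pm1\}$ and $\theta\in\mathbb R^d$, let
$$f_{\sigma,\theta}(x)=\sigma\bigl(z-\langle(u,1),\theta\rangle\bigr).$$
With $\sigma$ fixed, the *slack* of an example $e=(x,y)$ is the affine function $s_e(\theta)=y f_{\sigma,\theta}(x)$. For an affine subspace $\Phi\subseteq\mathbb R^d$ and a finite set $E$ of examples, put
$$V_\Phi(E)=\{\theta\in\Phi:s_e(\theta)>0\text{ for all }e\in E\}.$$
We omit $\Phi$ when it is $\mathbb R^d$. Call $E$ *irredundant on $\Phi$* if $V_\Phi(E)$ is nonempty and deleting any element of $E$ enlarges it. Whenever $V_\Phi(E)\ne\emptyset$, some irredundant subset of $E$ defines the same set.

**Lemma 6.** *Let $E\ne\emptyset$ be irredundant on $\Phi$.*

1. *For each $e\in E$, some $\theta\in V_\Phi(E\setminus\{e\})$ has $s_e(\theta)=0$.*
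2. *There is $\delta_\Phi(E)>0$ with the following property. For each $e\in E$ and each $0<\delta\le\delta_\Phi(E)$, there is $T$ with $e\in T\subseteq E$ and $|T|\le\dim\Phi$ such that*
$$\emptyset\ne\{\theta\in\Phi:s_t(\theta)=\delta\text{ for all }t\in T\}\subseteq V_\Phi(E).$$

**Proof.** Fix $e$. Take $\theta_0\in V_\Phi(E)$, and take $\theta_1\in V_\Phi(E\setminus\{e\})$ with $s_e(\theta_1)\le0$. On the segment between them, $s_e$ takes every value in $[0,s_e(\theta_0)]$, while the other slacks are bounded below by a positive number. This proves Item 1. It also shows that the polyhedron
$$\{\theta\in\Phi:s_e(\theta)=\delta,\ s_t(\theta)\ge\delta\text{ for all }t\in E\}$$
is nonempty for all small $\delta>0$. Choose $\delta_\Phi(E)$ to work for every $e$.

A minimal nonempty face of this polyhedron is the affine subspace of $\Phi$ cut out by the constraints that are tight on that face. At most $\dim\Phi$ of these equations suffice to define it. Since $s_e$ is not constant on $\Phi$, they can be chosen to include $s_e=\delta$. ∎

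**Conventions for both ERMs.** On an input of length $d$, let $T$ be the set of distinct examples. If $|T|=1$, the rule outputs the constant classifier with that label. Otherwise it sets $\sigma=+1$ if the first entry is the largest element of $T$ in a fixed linear order, and $\sigma=-1$ if not. The selector can therefore transmit any pair $(T,\sigma)$ with $2\le|T|\le d$.

The rule then follows one of the recipes below. If the recipe is undefined or misclassifies an input example, the rule outputs an arbitrary empirical minimizer instead. It does the same on inputs of other lengths. The rule is thus an ERM.

Let $D$ be realizable. If $D$ has only one label, the selector sends one example. If $D$ has both labels and all its points share the same $u$, it sends a closest pair with opposite labels. Any halfspace that is correct on this pair is correct on $D$.

In the remaining case, choose $\sigma$ with $V(D)\ne\emptyset$. This is possible because $D$ is strictly separable, and a strict separator can be perturbed to have a nonzero last coefficient. Let $D_0\subseteq D$ be irredundant with $V(D_0)=V(D)$. Observe that
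$$\text{the closure of }V(D)\text{ contains no hyperplane.}\tag{1}$$
Otherwise every slack would be nonnegative on that hyperplane, and hence constant on it. All the vectors $(u,1)$ would then be parallel, so all points would share the same $u$.

**Proof of Theorem 3(1).** Enumerate $X\times\{\pm1\}$. Given $e$ and $\sigma$, let $\delta(e)$ be the minimum of $\delta_{\mathbb R^d}(E)$ over the nonempty irredundant sets $E$ whose elements come no later than $e$. There are finitely many such sets, so $\delta(e)>0$.

The recipe finds the last element $e$ of $T$, solves $s_t(\theta)=\delta(e)$ for all $t\in T$, and outputs $\operatorname{sign}f_{\sigma,\theta}$.

The selector takes the last element $e$ of $D_0$. Since $\delta(e)\le\delta_{\mathbb R^d}(D_0)$, Lemma 6 gives $T\subseteq D_0$, with $e\in T$ and $|T|\le d$, such that the system is solvable and all its solutions lie in $V(D)$. By (1), $|T|\ge2$. The output has zero loss. ∎

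**Proof of Theorem 4(1).** By CH, we can well-order $\mathbb R^d\times\{\pm1\}$ so that every example has countably many predecessors. For each example $g$, fix an enumeration of its predecessors.

Given $\sigma$, let $\Phi_g=\{\theta:s_g(\theta)=0\}$. For a predecessor $e$ of $g$, consider the nonempty sets $E$ that are irredundant on $\Phi_g$ and whose elements come no later than $e$ in the enumeration attached to $g$. There are finitely many. Let $\delta(g,e)>0$ be the minimum of $1$ and their values $\delta_{\Phi_g}(E)$.

The recipe takes the largest element $g$ of $T$ in the well-order, and the last element $e$ of $T\setminus\{g\}$ in the enumeration attached to $g$. It solves
$$s_g(\theta)=0,\qquad s_t(\theta)=\delta(g,e)\quad\text{for }t\in T\setminus\{g\}.$$
It outputs $\operatorname{sign}f_{\sigma,\theta}$, using the label of $g$ as the tie label.

The selector takes the largest element $g$ of $D_0$. By Lemma 6(1), the set $U=V_{\Phi_g}(D_0\setminus\{g\})$ is nonempty. It lies in the closure of $V(D)$, so $U\ne\Phi_g$ by (1). Hence $U=V_{\Phi_g}(E)$ for a nonempty set $E\subseteq D_0\setminus\{g\}$ that is irredundant on $\Phi_g$.

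Let $e$ be the last element of $E$ in the enumeration attached to $g$. Lemma 6(2), with $\delta=\delta(g,e)$, gives $T'\subseteq E$ with $e\in T'$ and $|T'|\le d-1$. On the input $T=T'\cup\{g\}$, the recipe recovers $g$ and $e$ and finds some $\theta\in U$.

Every $t\in D$ has $s_t\ge0$ on $U$. Suppose that $s_t(\theta)=0$. Since $U$ is relatively open in $\Phi_g$, the function $s_t$ vanishes on all of $\Phi_g$. Thus $s_t=\lambda s_g$, and $\lambda>0$ because both slacks are positive on $V(D)$. Comparing the coefficients of the last coordinate of $\theta$ shows that $t$ and $g$ have the same label. So every example of $D$ either has positive slack or carries the tie label, and the loss is zero. ∎

### 6.4 A Borel ERM: Proof of Theorem 3(2)

**The rule.** On a realizable input containing both labels, output the max-margin classifier. On an input with only one distinct example, output the constant classifier with its label. On a non-realizable input, fit the first largest realizable subsequence by max-margin or by a constant.

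It remains to treat inputs of length $d$ that consist of $j\ge2$ distinct examples with a common label $y$. A given set of $j$ examples can be arranged into $j!\,S(d,j)$ such inputs, where $S$ denotes the Stirling number of the second kind. We have $S(d,j)\ge\binom dj$. For $j=2$ this reads $2^{d-1}-1\ge\binom d2$. For $j\ge3$ it follows by induction from $S(d,j)=S(d-1,j-1)+jS(d-1,j)$.

The arrangement, read relative to the lexicographic order of the points, can therefore encode a set of $d-j$ coordinate axes and one more bit. Suppose that a unique hyperplane passes through the $j$ points and is parallel to these axes. The rule then assigns the label $y$ exactly to the closed side named by the bit. Otherwise, and on single-label inputs of other lengths, it outputs the constant $y$. This is a Borel ERM.

**Support vectors.** We may assume that $D$ has both labels. Let $P$ and $Q$ be its positive and negative points, with masses $\beta_+$ and $\beta_-$, where $\beta_++\beta_-=1$. Let $p^*\in\operatorname{conv}P$ and $q^*\in\operatorname{conv}Q$ be closest points, and let $w=p^*-q^*$. For all $p\in P$ and $q\in Q$,
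$$\langle w,p\rangle\ge\langle w,p^*\rangle>\langle w,q^*\rangle\ge\langle w,q\rangle.$$

The vector $(w,1,1)$ is a nonnegative combination of vectors $(p,1,0)$ and $(-q,0,1)$ whose points attain equality above. These vectors lie in a linear hyperplane of $\mathbb R^{d+2}$. By Carathéodory's theorem, at most $d+1$ linearly independent ones suffice. Their points form nonempty, affinely independent sets $T_P\subseteq P$ and $T_Q\subseteq Q$, whose max-margin classifier is that of $D$.

Let $a=|T_P|$ and $b=|T_Q|$. If $a+b\le d$, selecting these points gives zero loss. Assume from now on that $a+b=d+1$.

**Rotating the separator.** Suppose that $a\ge2$, and fix $p_0\in T_P$. Choose signs $\epsilon_i$ with $\epsilon_iw_i\ge0$. Consider the cone of vectors $v$ satisfying
$$\langle v,p-p_0\rangle=0\ \ (p\in T_P),\qquad\langle v,p-p_0\rangle\ge0\ \ (p\in P),\qquad\epsilon_iv_i\ge0\ \ (i\in[d]).$$
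This cone is pointed, contains $w$, and lies in a subspace of dimension $d-a+1=b$. Hence $w$ is a nonnegative combination of at most $b$ extreme rays.

Every $q\in Q$ has $\langle w,q-p_0\rangle<0$. So one of these rays $v$ has $\langle v,q-p_0\rangle<0$ on at least a $1/b$ fraction of the mass of $Q$. The closed halfspace $\{x:\langle v,x-p_0\rangle\ge0\}$ contains $P$, and its loss is at most $\beta_-(1-1/b)$.

The line spanned by $v$ is determined by $d-1$ independent tight constraints, which we can choose to include the $a-1$ equations from $T_P$. The boundary of the halfspace is therefore determined by $j\ge a$ points of $P$ and $d-j$ coordinate axes, and the selector can transmit it. Symmetrically, if $b\ge2$, the selector can achieve loss at most $\beta_+(1-1/a)$.

If $a=1$ or $b=1$, one of these bounds applies and equals zero. This always happens when $d=2$. Otherwise both apply. Writing $\lambda=1-1/b$ and $\mu=1-1/a$, we obtain
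$$\min\{\beta_-\lambda,\beta_+\mu\}\le\frac{\lambda\mu}{\lambda+\mu}\le\frac{\lambda+\mu}4\le\frac12-\frac1{d+1},$$
where the last step uses $1/a+1/b\ge4/(d+1)$. ∎

### 6.5 Lower Bounds: Proofs of Theorems 3(3) and 4(2)

Let $J=(-\frac12,\frac12)$. For $s\in\mathbb R^4$, put $\gamma(s)=s_1+s_2-s_3-s_4$, and let $s_{-i}$ denote $s$ without its $i$th coordinate. Consider the following property of four functions $\delta_1,\dots,\delta_4:\mathbb R^3\to(0,\infty)$:
$$\text{some }s\in J^4\text{ satisfies }\quad0<\gamma(s)<\delta_i(s_{-i})\quad\text{for }i=1,2,3,4.\tag{$\star$}$$

Theorem 3(3) follows from Lemmas 7 and 8 below, and Theorem 4(2) follows from Lemmas 7 and 9.

**Lemma 7.** *Let $d\ge3$, let $A$ be a proper rule with $B$ advice values, and let $\eta>0$. There are functions $\delta_1,\dots,\delta_4$, Borel if $A$ is Borel, for which $(\star)$ implies $\operatorname{err}(d;A)\ge c_d-\eta$.*

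**Proof.** Write $\mathbb R^d=\mathbb R\times\mathbb R\times\mathbb R^{d-3}\times\mathbb R$. For $s\in\mathbb R^4$, define four *heavy* points
$$x_1=(1,0,\mathbf 0,s_1),\quad x_2=(-1,0,\mathbf 0,s_2),\quad x_3=(0,1,\mathbf 0,s_3),\quad x_4=(0,-1,\mathbf 0,s_4).$$
Label $x_1,x_2$ positive and $x_3,x_4$ negative. For $d=3$, the dataset consists of these four examples.

For $d\ge4$, apply Proposition 1 with $n=d-4$, with $5^dB$ advice values, and with $a_j=(j,j^2,\dots,j^{d-3})$. We may take $m=d-4$, and $N$ so large that also $m/(2N)\le\eta$. Embed the resulting datasets by $(j,z)\mapsto(0,0,a_j,z)$, and call their images *clouds*. Our dataset consists of one cloud and $N$ copies of each heavy example, so it has $6N$ examples. Let $\mathcal C$ be the finite set of all examples occurring in clouds, with $\mathcal C=\emptyset$ for $d=3$.

*Realizability.* Suppose that $s\in J^4$ and $\gamma(s)>0$. With $\theta$ as in Proposition 1, consider the affine function
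$$(t_1,t_2,u,z)\mapsto z-\frac{s_1-s_2}2\,t_1-\frac{s_3-s_4}2\,t_2-\langle u,\theta\rangle-\frac{s_1+s_2+s_3+s_4}4 .$$
It equals $\gamma(s)/4$ at $x_1,x_2$ and $-\gamma(s)/4$ at $x_3,x_4$. Its constant term has absolute value below $1/2$, so it also separates the cloud.

*Selections that omit a heavy example.* Suppose that a member of $\mathcal H_d$, with affine function $f(x)=\langle w,x\rangle+b$, is correct on all four heavy examples. Put $R_i=\sum_{j\ne i}|f(x_j)|$. Any three heavy examples include both labels, and the classifier is constant on $\{f=0\}$, so $R_i>0$. Moreover,
$$w_d\,\gamma(s)=f(x_1)+f(x_2)-f(x_3)-f(x_4)=\sum_{j=1}^4|f(x_j)|\ge R_i .$$
If $\gamma(s)>0$, it follows that $w_d>0$ and $\gamma(s)\ge R_i/w_d$.

Now consider all outputs of $A$ on sequences of length $d$ drawn from $\mathcal C$ and the three heavy examples other than $x_i$. There are finitely many, and they depend only on $s_{-i}$. Let $\delta_i(s_{-i})$ be the minimum of $1$ and the ratios $R_i/w_d$ over those outputs with $R_i>0$ and $w_d>0$. This function is positive, and it is Borel if $A$ is.

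Fix $s$ as in $(\star)$. Whichever cloud we use, every selection that omits a heavy example produces a mistake on some heavy example. Its loss is at least $c_d$. This completes the case $d=3$.

*Selections that contain all four heavy examples.* Such a selection contains at most $d-4$ cloud examples. With $s$ fixed, we can regard $A$ as a rule with budget $d-4$ on clouds. Its advice also specifies, for each of the $d$ positions, which heavy example occupies it or that a cloud example does. This takes at most $5^dB$ advice values.

By Proposition 1, there is a cloud on which every such selection has loss at least $\frac12-2\eta$. The cloud is a third of the dataset, so the overall loss is at least $\frac16-\eta$. ∎

Call an open box $I_1\times\dots\times I_4\subseteq J^4$ *good* if it meets the hyperplane $\{\gamma=0\}$. The box $J^4$ is good. The next two proofs use the following observation.

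**Observation.** *Given a good box and an index $i$, there is a nonempty rational open box $W\subseteq\prod_{j\ne i}I_j$ with the following property. Replacing $\prod_{j\ne i}I_j$ by any nonempty open box inside $W$, while keeping $I_i$, gives a good box.*

Indeed, the equation $\gamma(s)=0$ determines $s_i$ as a continuous function of $s_{-i}$. Choose $W$ so that this function maps it into $I_i$.

**Lemma 8.** *Property $(\star)$ holds for all Borel functions $\delta_1,\dots,\delta_4$.*

**Proof.** Start from $J^4$ and treat $i=1,\dots,4$ in turn. Take $W$ from the Observation. The Borel sets $\{\delta_i>1/k\}$, for $k\in\mathbb N$, cover $W$. One of them, say with $k=k_i$, is nonmeager in $W$, and hence comeager in a nonempty open box $W'\subseteq W$. Replace the three intervals other than $I_i$ by $W'$.

The final box is good, and the four inequalities $\delta_i(s_{-i})>1/k_i$ hold on a comeager subset of it. The points of this box with $0<\gamma(s)<1/\max_ik_i$ form a nonempty open set. By the Baire category theorem, the two sets intersect. ∎

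**Lemma 9.** *After adding $\aleph_4$ Cohen reals, $(\star)$ holds for all functions $\delta_1,\dots,\delta_4:\mathbb R^3\to(0,\infty)$.*

**Proof.** A condition is a finite partial map from $\omega_4$ to nonempty rational open subintervals of $J$. It is strengthened by enlarging its domain and shrinking its intervals. This is Cohen forcing, and all its antichains are countable (Kunen, 1980). Let $\dot r_\alpha$ name the real added at coordinate $\alpha$. A condition forces $\dot r_\alpha$ to lie in the interval that it assigns to $\alpha$.

Let $p$ force that $\dot\delta_1,\dots,\dot\delta_4$ are positive functions on $\mathbb R^3$. It suffices to find a strengthening of $p$ that forces $(\star)$.

*Step 1: Supports.* For each $i$ and each ordered triple $(\alpha,\alpha',\alpha'')$ of distinct coordinates, fix a maximal antichain below $p$ whose members each force
$$\dot\delta_i(\dot r_\alpha,\dot r_{\alpha'},\dot r_{\alpha''})>1/k$$
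for some specific positive integer $k$. Let $G(\{\alpha,\alpha',\alpha''\})$ be the union of the domains of these conditions, over all $i$ and all orderings of the triple. This set is countable and contains the domain of $p$.

*Step 2: A free quadruple.* Take disjoint sets $Y_1,\dots,Y_4\subseteq\omega_4$ with $|Y_i|=\aleph_i$. Choose $\alpha_4,\alpha_3,\alpha_2,\alpha_1$, in this order, as follows. At stage $i$, consider the triples consisting of $\alpha_{i+1},\dots,\alpha_4$ and one element from each of $Y_1,\dots,Y_{i-1}$. The union of their sets $G$ has size at most $\aleph_{i-1}$, so we can choose $\alpha_i\in Y_i$ outside it. In the end,
$$\alpha_i\notin G(\{\alpha_j:j\ne i\})\qquad\text{for }i=1,2,3,4.\tag{2}$$

*Step 3: Deciding the four bounds.* By (2), no $\alpha_i$ lies in the domain of $p$. Extend $p$ by assigning $J$ to each $\alpha_i$. The intervals at $\alpha_1,\dots,\alpha_4$ now form a good box.

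Treat $i=1,\dots,4$ in turn. First shrink the three intervals other than the $i$th to the box $W$ from the Observation. The resulting condition is compatible with some member of the antichain for $i$ and $(\alpha_j)_{j\ne i}$. Combine the two conditions by uniting their domains and intersecting their intervals. By (2), the $i$th interval does not change, so the box remains good. The new condition forces $\dot\delta_i\bigl((\dot r_{\alpha_j})_{j\ne i}\bigr)>1/k_i$ for some $k_i$.

Finally, shrink the good box to a rational open box on which $0<\gamma<1/\max_ik_i$. The resulting condition forces $(\dot r_{\alpha_1},\dots,\dot r_{\alpha_4})$ to witness $(\star)$. ∎

The last assertion of Theorem 4 follows because CH is consistent relative to ZFC, and forcing yields relative consistency (Kunen, 1980).

## References

- S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 1, 2019.
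- S. Ben-David and A. Litman. Combinatorial variability of Vapnik–Chervonenkis classes with applications to sample compression schemes. *Discrete Applied Mathematics*, 86, 1998.
- Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang and M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
- A. Chernikov. Proper sample compression schemes for VC classes. arXiv:2611.40502, 2026.
- S. Floyd and M. K. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 21, 1995.
- S. Hanneke, S. Moran, A. Shlimovich and A. Yehudayoff. Data selection for ERMs. *COLT*, 2025.
- S. Hanneke and A. Shaeiri. Proper sample compression requires exponential size. arXiv:2612.44200, 2026.
- K. P. Hart. Machine learning and the Continuum Hypothesis. *Nieuw Archief voor Wiskunde*, 2019.
- H. R. Johnson and M. C. Laskowski. Compression schemes, stable definable families, and o-minimal structures. *Discrete & Computational Geometry*, 43, 2010.
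- K. Kunen. *Set Theory: An Introduction to Independence Proofs*. North-Holland, 1980.
- K. Kuratowski. Sur une caractérisation des alephs. *Fundamenta Mathematicae*, 38, 1951.
- N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.
- N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- Z. Liu and H. Wang. Weighted data selection: sharp upper-half and five-dimensional laws. arXiv:2610.00101, 2026.
- S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 63, 2016.
- G. Zhang. Exact risk ratios for weighted data selection in linear regression. arXiv:2608.28007, 2026.
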